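\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Second order proximal-gradient dynamical systems beyond the Kurdyka-\L{}ojasiewicz property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study a second order proximal-gradient system for minimizing the sum $F$ of a nonsmooth convex function and a smooth, possibly nonconvex, function on $\R^n$. The Kurdyka-\L{}ojasiewicz (KL) property says that $F$ is nearly constant on the set where its slope is small. We show that a convex function of finitely many Lipschitz coordinates can take the place of the constant. If $F$ is bounded from below, the parameters satisfy the conditions of Bo\c{t}, Csetnek and L\'aszl\'o, and this weaker property holds at one limit point, then the trajectory has finite length and converges. An analogous theorem holds for abstract descent algorithms. The property covers KL functions, convex functions, and sums of a convex and an analytic function of independent nonlinear coordinates. It also covers $C^2$ functions whose Hessian has no eigenvalue in $(-\mu,-K\|\nabla F\|)$ for some $\mu,K>0$. In this last criterion, $\|\nabla F\|$ cannot be replaced by $\|\nabla F\|^\sigma$ for any $\sigma<1$.

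\section{Introduction}

Let $f:\R^n\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $g:\R^n\to\R$ have a $\beta$-Lipschitz gradient. The function $g$ need not be convex. For the problem of minimizing $F:=f+g$, Bo\c{t}, Csetnek and L\'aszl\'o \cite{BCL} studied the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\ddot x(t)+\gamma\dot x(t)+x(t)=\prox_{\lambda f}\big(x(t)-\lambda\nabla g(x(t))\big)\\
x(0)=u_0,\ \dot x(0)=v_0,
\end{array}\right.
\end{equation}
where $\gamma,\lambda>0$ and $\prox_{\lambda f}(x)=\argmin_y\{f(y)+\frac1{2\lambda}\|y-x\|^2\}$. We ask for which objectives its trajectories converge.

Two different mechanisms are known. The first is convexity. For convex $g$ and suitable parameters, one controls the distance to each minimizer; see Antipin \cite{Ant}, Attouch and Alvarez \cite{AA}, and Bo\c{t} and Csetnek \cite{BC}. The second is the gradient inequality of \L{}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}. It was applied to the heavy ball equation by Haraux and Jendoubi \cite{HJ}, and to nonsmooth descent methods by Attouch, Bolte and Svaiter \cite{ABS}. The main theorem of \cite{BCL} is of this kind: under conditions $(\rho)$ on $\gamma$ and $\lambda$, recalled in Section \ref{s2}, bounded trajectories of \eqref{sys} have finite length if $F$ is bounded from below and a regularization of $F$ is a KL function.

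Neither hypothesis contains the other, since Bolte, Daniilidis, Ley and Mazet \cite{BDLM} constructed a smooth convex function that is not KL. Some hypothesis is needed, since trajectories of smooth potentials can fail to converge \cite{AMA,JP}. We are not aware of a convergence theorem for \eqref{sys} that covers both mechanisms, or a mixture of them.

The closest work on length bounds without the KL property concerns self-contracted curves. Manselli and Pucci \cite{MP} bounded the length of steepest descent curves of quasiconvex functions. This was extended to general self-contracted curves and proximal sequences in \cite{DDDL}, to Riemannian manifolds in \cite{DDDR}, and to finite-dimensional normed spaces in \cite{ST}. Relaxed notions of self-contractedness are treated in \cite{DDD,DT}, and first order convex algorithms in \cite{BD}. These results do not apply directly to \eqref{sys}, whose trajectories may oscillate. For vanishing damping, Ryu \cite{Ryu} has even shown that an inertial trajectory of a convex function can have infinite length.

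The aim of this paper is to give one hypothesis that contains both mechanisms. Let $Z_s$ be the set of points near a critical point $\ol x$ at which $F$ has a subgradient of norm at most $s$. In essence, the KL property asks that
$$|F-F(\ol x)|\le\psi(s)\ \text{ on }Z_s,\qquad\text{where }\int_0^1\frac{\psi(s)}{s^2}\,ds<+\infty .$$
We ask only that
$$|F-h_s\circ\Phi|\le\psi(s)\ \text{ on }Z_s,$$
where $\Phi$ is a fixed Lipschitz map into some $\R^m$ and $h_s$ is any convex $s$-Lipschitz function. We call this the \emph{convex KL property}; Definition \ref{ckl} gives the precise form.

The main result is Theorem \ref{main}. If $F$ is bounded from below, $(\rho)$ holds, and $F$ has the convex KL property at one limit point of the trajectory, then $\dot x$ and $\ddot x$ are integrable and the trajectory converges. This contains the convergence theorem of \cite{BCL}. It also applies when, near the limit point,
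\begin{itemize}
\item $F=G_1\circ c_1+G_2\circ c_2$, where $G_1$ is proper, convex and lower semicontinuous, $G_2$ is analytic or continuous and semialgebraic, and $(c_1,c_2)$ is a $C^1$ submersion or a bi-Lipschitz change of coordinates. For $G_2=0$ this is a local form of hidden convexity \cite{FHH};
\item $F$ is $C^2$ and, for some $\mu,K>0$, no eigenvalue of $\nabla^2F$ lies in $(-\mu,-K\|\nabla F\|)$.
\end{itemize}
By the second case, a bounded trajectory of a $C^2$ objective can fail to converge only because of negative curvature that is small, yet large compared with the gradient. Example \ref{sharp} shows that the first power of $\|\nabla F\|$ is the exact threshold. Under the assumptions of Theorem \ref{main}, we also obtain the rate $o(1/t)$ for the objective values at the proximal points (Theorem \ref{rate}).

To prove Theorem \ref{main}, we cut the trajectory when its speed first falls below $2^{-j}$, for $j=1,2,\dots$. After applying $\Phi$ and adding one coordinate that absorbs the errors, the cut points become approximate projections onto nested convex sets. Lemma \ref{nested} bounds the length of every such sequence.

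The argument is discrete, so it also applies to algorithms. Theorem \ref{abstract} extends the abstract convergence theorem of \cite{ABS} from KL to convex KL functions. In particular it covers the inertial scheme
\begin{equation}\label{alg}
x_{k+1}\in\prox_{\lambda f}\big(x_k-\lambda\nabla g(x_k)+\alpha(x_k-x_{k-1})\big),
\end{equation}
studied in \cite{BCL16,iP}, when $\alpha\ge0$ and $\lambda\beta+2\alpha<1$. For this scheme $f$ may be nonconvex as well.

\section{Preliminaries}\label{s2}

In this section and the next, unless \eqref{sys} is involved, $F:\R^n\to\R\cup\{+\infty\}$ is any proper lower semicontinuous function. We write $\hat\partial F$ and $\partial F$ for its Fr\'echet and limiting subdifferentials \cite{RW}, and set
$$|\partial F|(y)=\dist(0,\partial F(y)),\qquad \crit F=\{y:0\in\partial F(y)\},$$
with $\dist(0,\emptyset)=+\infty$. We use the following facts from \cite[Chapters 8 and 10]{RW}.
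\begin{itemize}
\item If $y_k\to y$, $F(y_k)\to F(y)$, $\xi_k\in\partial F(y_k)$ and $\xi_k\to\xi$, then $\xi\in\partial F(y)$.
\item If $y$ is a local minimizer of $F+r\|\cdot-y\|$ with $F(y)$ finite, then $|\partial F|(y)\le r$.
\item The subdifferential of $(v,w)\mapsto G_1(v)+G_2(w)$ is $\partial G_1(v)\times\partial G_2(w)$.
\end{itemize}

\begin{definition}
$F$ has the \emph{KL property} at $\ol x\in\crit F$ if there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,+\infty)$, with $\varphi(0)=0$ and with positive continuous derivative on $(0,\eta)$, such that
$$\varphi'(F(y)-F(\ol x))\,|\partial F|(y)\ge1$$
for all $y$ near $\ol x$ with $F(\ol x)<F(y)<F(\ol x)+\eta$. It has the \emph{\L{}ojasiewicz property} at $\ol x$ if, for some $K>0$ and $\theta\in(0,1)$, one has $|F(y)-F(\ol x)|^\theta\le K|\partial F|(y)$ for all $y$ near $\ol x$.
\end{definition}

Real analytic functions and continuous semialgebraic functions have the \L{}ojasiewicz property at every critical point \cite{Loj,BDL}.

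We now recall what is needed about \eqref{sys}. Let $L>0$ be such that $L^2$ is the smaller of the numbers
$$\max\{(\gamma+1)^2,(\gamma+2)((1+\lambda\beta)^2+1)\},\quad \max\{(\gamma+1)^2+\gamma\lambda\beta,(2+\lambda\beta)^2+\gamma(2+\lambda\beta)\}.$$
The parameter conditions of \cite{BCL} are
$$(\rho)\quad\left\{\begin{array}{l}
A:=-\frac{\gamma}{2\lambda}+\frac\beta2(L^2+2\gamma^2+1)<0\\[3pt]
B:=-\frac{\gamma}{2L^2\lambda}+\frac\beta2(L^2+\gamma^2+1)<0\\[3pt]
C:=-\frac{2L^2+1}{(L^2+1)^2}\gamma^2+3\beta\gamma\lambda-1<0.
\end{array}\right.$$
For each $\gamma>0$ they hold for all sufficiently small $\lambda$. The system has a unique global solution $x$ of class $C^2$ \cite[Section 3]{BCL}. We associate with it
$$u=\ddot x+\gamma\dot x+x,\qquad q=\big(\|\dot x\|^2+\|\ddot x\|^2\big)^{1/2},$$
$$E=F(u)+\frac1{2\lambda}\Big\|\ddot x+\frac{\gamma L^2}{L^2+1}\dot x\Big\|^2-\frac C{2\lambda}\|\dot x\|^2 .$$
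A \emph{limit point} of $x$ is the limit of a sequence $x(t_k)$ with $t_k\to+\infty$.

\begin{lemma}[\cite{BCL}]\label{basic}
Assume that $F=f+g$ is bounded from below and that $(\rho)$ holds. There are $a,b>0$, depending only on $\beta,\gamma,\lambda$, such that:
\begin{itemize}
\item[(a)] $q(t)\le e^{L|t-t'|}q(t')$ for all $t,t'\ge0$;
\item[(b)] $E$ and $u$ are locally absolutely continuous, and $\dot E\le-aq^2$ and $\|\dot u\|\le bq$ almost everywhere;
\item[(c)] $F(u)\le E\le F(u)+bq^2$ and $|\partial F|(u)\le bq$;
\item[(d)] $q(t)\to0$ as $t\to+\infty$. If $t_k\to+\infty$ and $x(t_k)\to\ol x$, then $\ol x\in\crit F$ and $F(u(t_k))\to F(\ol x)$.
\end{itemize}
\end{lemma}

\begin{proof}
It is shown in \cite[Sections 3 and 4]{BCL} that $\ddot x$ and $E$ are locally absolutely continuous, that almost everywhere
$$\|(\ddot x,x^{(3)})\|\le L\|(\dot x,\ddot x)\|,\qquad \dot E\le A\|\dot x\|^2+B\|\ddot x\|^2,$$
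and that (d) holds. Gronwall's lemma gives (a). The right-hand side of \eqref{sys} is $(1+\lambda\beta)$-Lipschitz in $x$, which completes (b). Finally, (c) follows from $C<0$ and from $\nabla g(u)-\nabla g(x)-\frac1\lambda(u-x)\in\partial F(u)$.
\end{proof}

\section{The convex Kurdyka-\L{}ojasiewicz property}\label{s3}

Let $\Psi$ be the class of nondecreasing functions $\psi:(0,+\infty)\to[0,+\infty)$ with $\int_0^1\psi(s)s^{-2}ds<+\infty$. It contains $s^p$ for $p>1$, and it is stable under sums and under rescaling of the argument or of the values. Since $\int_s^{2s}\psi(r)r^{-2}dr\ge\psi(s)/(2s)$, every $\psi\in\Psi$ satisfies
\begin{equation}\label{dini}
\sum_{j\ge0}2^j\psi(2^{-j})<+\infty,\qquad \psi(s)=o(s)\ \text{ as }s\to0 .
\end{equation}

\begin{definition}\label{ckl}
$F$ has the \emph{convex KL (CKL) property} at $\ol x\in\crit F$ if there are a neighborhood $U$ of $\ol x$, a number $\eta>0$, a function $\psi\in\Psi$ and a Lipschitz map $\Phi:U\to\R^m$, for some $m\ge1$, for which the following holds. For each $s\in(0,\eta)$ there is a convex $s$-Lipschitz function $h_s:\R^m\to\R$ such that
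\begin{equation}\label{eckl}
\big|\max\{F(y),F(\ol x)\}-h_s(\Phi(y))\big|\le\psi(s)\qquad\forall y\in Z_s,
\end{equation}
where
$$Z_s:=\{y\in U:\ |\partial F|(y)\le s,\ F(y)<F(\ol x)+\eta\}.$$
If \eqref{eckl} holds with $F(y)$ in place of the maximum, we speak of the \emph{two-sided} CKL property.
\end{definition}

Note that $\ol x\in Z_s$. The two-sided property implies the CKL property: replace $h_s$ by $\max\{h_s,F(\ol x)\}$. Moreover, it suffices that $h_s$ be $\kappa s$-Lipschitz for a fixed $\kappa$, because $\Phi$ can be rescaled.

Call a map $c:\R^n\to\R^l$ \emph{regular at $\ol x$} if it is Lipschitz near $\ol x$ and there is $\kappa>0$ with the following property. For each $y$ near $\ol x$ and each $w$ close enough to $c(y)$, there is $z$ with $c(z)=w$ and $\|z-y\|\le\kappa\|w-c(y)\|$. Examples are $C^1$ maps with surjective derivative at $\ol x$, and bi-Lipschitz homeomorphisms between open sets.

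\begin{proposition}\label{calc}
Let $\ol x\in\crit F$.
\begin{itemize}
\item[(a)] The KL property at $\ol x$ implies the CKL property. The \L{}ojasiewicz property implies the two-sided CKL property.
\item[(b)] $F$ has the two-sided CKL property at $\ol x$ if there is $K\ge0$ such that
\begin{equation}\label{curv}
F(z)\ge F(y)+\la\xi,z-y\ra-K\|\xi\|\,\|z-y\|^2
\end{equation}
for all $y,z$ near $\ol x$ and all $\xi\in\partial F(y)$. This includes convex functions.
\item[(c)] If $G_1$ and $G_2$ have the two-sided CKL property at $\ol v$ and $\ol w$, respectively, then $G_1(v)+G_2(w)$ has it at $(\ol v,\ol w)$.
\item[(d)] Let $F=G\circ c$ near $\ol x$, with $G$ proper and lower semicontinuous and $c$ regular at $\ol x$. Then $c(\ol x)\in\crit G$. If $G$ has the (two-sided) CKL property at $c(\ol x)$, then $F$ has it at $\ol x$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $h_s\equiv F(\ol x)$. In the KL case, decrease $\eta$ so that $\varphi$ is bounded, and let $\psi(s)$ be the measure of $\{r\in(0,\eta):\varphi'(r)\ge1/s\}$. Since $\varphi'$ is nonincreasing, every $y\in Z_s$ satisfies $F(y)-F(\ol x)\le\psi(s)$. By Fubini's theorem,
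$$\int_0^{+\infty}\psi(s)s^{-2}ds=\int_0^\eta\varphi'(r)dr<+\infty.$$
In the \L{}ojasiewicz case, take $\psi(s)=(Ks)^{1/\theta}$.

(b) Let $U$ be a small ball around $\ol x$ and $\Phi(z)=(z,\|z\|^2)$. For $y\in Z_s$, choose $\xi\in\partial F(y)$ with $\|\xi\|\le s$ and put $\zeta_y=(\xi+2K\|\xi\|y,-K\|\xi\|)$. Then $\|\zeta_y\|\le\kappa s$ for a fixed $\kappa$, and \eqref{curv} reads $F(z)\ge F(y)+\la\zeta_y,\Phi(z)-\Phi(y)\ra$. Hence
$$h_s(w):=\sup_{y\in Z_s}\big[F(y)+\la\zeta_y,w-\Phi(y)\ra\big]$$
satisfies $h_s\circ\Phi=F$ on $Z_s$. It is finite, convex and $\kappa s$-Lipschitz, so we may take $\psi=0$.

(c) Use a common $\eta$ for both functions. Shrink the neighborhoods so that $G_1>G_1(\ol v)-\eta/2$ and $G_2>G_2(\ol w)-\eta/2$ on them. The set $Z_s$ of the sum, formed with $\eta/2$, then lies in the product of the sets $Z_s$ of $G_1$ and $G_2$. Take the product of the two maps $\Phi$, and add the two functions $h_s$ and the two functions $\psi$.

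(d) Let $y$ be near $\ol x$, $\xi\in\hat\partial F(y)$ and $\e>0$. By regularity, $c(y)$ is a local minimizer of $G+\kappa(\|\xi\|+\e)\|\cdot-c(y)\|$. Thus $|\partial G|(c(y))\le\kappa\|\xi\|$. By the closedness of $\partial G$, this extends to $\xi\in\partial F(y)$. So $c(\ol x)$ is critical, and $c$ maps the set $Z_s$ of $F$ into the set $Z_{\kappa s}$ of $G$. Use $\Phi\circ c$, $h_{\kappa s}$ and $\psi(\kappa s)$.
\end{proof}

\begin{remark}
The convex function $G_1$ on $\R^2$ constructed in \cite{BDLM} fails the KL property at one of its minimizers $\ol v$. By Proposition \ref{calc}, $G_1(v)+w^3$ has the CKL property at $(\ol v,0)$. It is not KL there, as one sees by taking $w=0$. It is not convex in any regular coordinates either, because the critical point $(\ol v,0)$ is not a local minimizer.
\end{remark}

The next criterion involves only the first two derivatives. Its proof starts with the Lyapunov-Schmidt reduction, as in Simon's work \cite{Sim} on the gradient inequality.

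\begin{proposition}\label{gap}
Let $F$ be $C^2$ near $\ol x\in\crit F$. Suppose there are $\mu,K>0$ such that, for all $y$ near $\ol x$, no eigenvalue of $\nabla^2F(y)$ lies in $(-\mu,-K\|\nabla F(y)\|)$. Then $F$ has the two-sided CKL property at $\ol x$.
\end{proposition}

\begin{proof}
Assume $\ol x=0$ and write $y=(v,w)$, with $v\in\ker\nabla^2F(0)$ and $w$ in the orthogonal complement. Subscripts denote partial derivatives, and all statements refer to a small neighborhood of $0$.

The block $F_{ww}$ is invertible, so there is a $C^1$ map $\chi$ with $\chi(0)=0$ and $F_w(v,\chi(v))=0$. The function $G(v):=F(v,\chi(v))$ has gradient $F_v(v,\chi(v))$. Hence $G$ is $C^2$, and
$$\nabla^2G=F_{vv}-F_{vw}F_{ww}^{-1}F_{wv},$$
where the right-hand side is evaluated at $(v,\chi(v))$. Since $\|w-\chi(v)\|\le\kappa\|F_w(v,w)\|$ for some $\kappa$, we get, after increasing $\kappa$,
$$\|\nabla G(v)\|\le\kappa\|\nabla F(v,w)\|,\qquad |F(v,w)-G(v)|\le\kappa\|\nabla F(v,w)\|^2 .$$
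As $s^2\in\Psi$, it suffices to prove the two-sided CKL property for $G$. We verify \eqref{curv}.

Let $\iota$ be the number of negative eigenvalues of $\nabla^2F(0)$. Take $y=(v,\chi(v))$ and $t=K\|\nabla F(y)\|=K\|\nabla G(v)\|$. By continuity, at most $\iota$ eigenvalues of $\nabla^2F(y)$ are $\le-\mu$. By hypothesis, $\nabla^2F(y)+tI$ therefore has at most $\iota$ negative eigenvalues. Its block $F_{ww}+tI$ is invertible and has exactly $\iota$ negative eigenvalues. Sylvester's law of inertia shows that the Schur complement of this block is positive semidefinite. This Schur complement differs from $\nabla^2G(v)$ by $O(t)$. Thus, for some $K'>0$,
\begin{equation}\label{hess}
\nabla^2G\succeq-K'\|\nabla G\|\,I .
\end{equation}

Fix $v,v'$ near $0$ with $2K'\|v'-v\|\le1$. Let $r=4K'\|v'-v\|^2$ and $\e>0$. For $p$ in the closed ball with center $v'-v$ and radius $r/2$, solve on $[0,1]$
$$\ddot z=r\,\frac{\nabla G(z)}{\sqrt{\|\nabla G(z)\|^2+\e^2}},\qquad z(0)=v,\quad\dot z(0)=p .$$
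Since $\|\ddot z\|\le r$, the solution stays near $0$, and the continuous map $p\mapsto p+v'-z(1)$ sends that ball into itself. Brouwer's theorem gives $p$ with $z(1)=v'$. For this solution $\|\dot z-(v'-v)\|\le r/2$, so $\|\dot z\|\le2\|v'-v\|$. By \eqref{hess},
$$(G\circ z)''\ge-r\|\nabla G(z)\|+r\big(\|\nabla G(z)\|-\e\big)=-r\e .$$
Consequently,
$$G(v')\ge G(v)+\la\nabla G(v),p\ra-\frac{r\e}2\ge G(v)+\la\nabla G(v),v'-v\ra-\frac r2\|\nabla G(v)\|-\frac{r\e}2.$$
Letting $\e\to0$ gives \eqref{curv} for $G$, with constant $2K'$.
\end{proof}

\section{Asymptotic analysis}\label{s4}

We begin with a geometric lemma. For $M=1$ the points below are successive projections, and the estimate belongs to the theory of self-contracted curves \cite{MP,DDDL}. We need it for arbitrary $M$. The proof combines averaging over directions, which underlies the mean width argument of \cite{MP}, with an induction on dimension, an idea also used in \cite{ST}.

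\begin{lemma}\label{nested}
For all $m\ge1$ and $M\ge1$ there is $\Gamma=\Gamma(m,M)$ with the following property. Let $D_0\supseteq D_1\supseteq\dots\supseteq D_N$ be closed convex subsets of $\R^m$, and let $p_j\in D_j$ satisfy
$$\|p_{j+1}-p_j\|\le M\dist(p_j,D_{j+1})\qquad(0\le j<N).$$
Then
$$\sum_{j=0}^{N-1}\|p_{j+1}-p_j\|\le\Gamma\dist(p_0,D_N).$$
\end{lemma}

\begin{proof}
If $p_{j+1}=p_j$, we may delete $p_j$ and $D_j$. So assume that $N\ge1$ and that all steps are nonzero. A \emph{block} is an interval $I=[i,k]$ with integers $0\le i<k\le N$. Put
$$\ell(I)=\sum_{j=i}^{k-1}\|p_{j+1}-p_j\|,\qquad\Delta(I)=\max_{i\le j<k}\dist(p_j,D_k),$$
$$V(I)=\{v\in\R^m:\ \|v\|\le1,\ \la v,z-p_k\ra\ge-\ell(I)\ \ \forall z\in D_k\}.$$
The set $V(I)$ is compact and convex, and it contains $0$. If $I'=[i',k']\subseteq I$, then $\Delta(I')\le\Delta(I)$ and $V(I')\subseteq V(I)$. Both statements follow from $D_k\subseteq D_{k'}$ and $\ell(I')+\|p_k-p_{k'}\|\le\ell(I)$.

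\textbf{Step 1.} For $d=0,\dots,m$ we construct $\e_d,\theta_d\in(0,1)$, depending only on $d$ and $M$. Call $I$ \emph{$d$-thin} if $V(I)$ lies within distance $\e_d$ of some $d$-dimensional linear subspace. The constants will be such that
\begin{equation}\label{thin}
\Delta(I)\ge\theta_d\,\ell(I)\qquad\text{for every $d$-thin block }I .
\end{equation}

Take $\e_0=\theta_0=1/2$. The set $V([j,j+1])$ contains the unit vector pointing from $p_j$ to its projection on $D_{j+1}$. So no block is $0$-thin, and \eqref{thin} holds for $d=0$.

Suppose that \eqref{thin} holds for $d-1$. Define
$$\theta=\Big(\frac1{\theta_{d-1}}+M\Big)^{-1},\quad\tau=\frac\theta6,\quad\omega=\frac1{d!}\Big(\frac{\tau\e_{d-1}}4\Big)^d,\quad\e_d=\frac{\theta\omega}{16},\quad\theta_d=\frac{\theta\omega}8 .$$
Let $I=[i,k]$ be $d$-thin with respect to a subspace $W$, and let $P$ be the orthogonal projection onto $W$.

Split $I$ into blocks $I_t=[i_t,i_{t+1}]$ as follows. Start with $i_0=i$. Let $i_{t+1}$ be the least index in $(i_t,k]$ for which $[i_t,i_{t+1}]$ is not $(d-1)$-thin, and let $i_{t+1}=k$ if there is none. Each $I_t$ consists of one step, possibly preceded by a $(d-1)$-thin block. Hence
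\begin{equation}\label{piece}
\Delta(I_t)\ge\theta\,\ell(I_t).
\end{equation}
If the last of these blocks has length at least $\ell(I)/2$, then \eqref{thin} follows from \eqref{piece}. Otherwise we discard it. The remaining blocks have total length at least $\ell(I)/2$, and none of them is $(d-1)$-thin.

Consider a remaining block $I_t$. By \eqref{piece}, there are $j_t\in[i_t,i_{t+1})$ and a unit vector $\nu_t$ such that
$$\la\nu_t,z-p_{j_t}\ra\ge\theta\,\ell(I_t)\qquad\forall z\in D_{i_{t+1}} .$$
In particular $\nu_t\in V(I_t)$, so
$$S_t:=(1-\tau)\nu_t+\tau V(I_t)\subseteq V(I_t)\subseteq V(I).$$
Every $v'\in V(I_t)$ satisfies $\la v',z-p_{j_t}\ra\ge-2\ell(I_t)$ on $D_{i_{t+1}}$. Since $(1-\tau)\theta-2\tau\ge\theta/2$, we obtain
\begin{equation}\label{sep}
\la v,z-p_{j_t}\ra\ge\frac\theta2\,\ell(I_t)\qquad\forall v\in S_t,\ \forall z\in D_{i_{t+1}} .
\end{equation}

Next we estimate the volume of $PS_t$. Since $I_t$ is not $(d-1)$-thin, for each proper subspace $W'$ of $W$ there is $v\in V(I_t)$ with $\dist(v,W')>\e_{d-1}$. As $\|v-Pv\|\le\e_d\le\e_{d-1}/2$, we have $\dist(Pv,W')\ge\e_{d-1}/2$. Choosing $d$ such vectors one after the other, we find in $PV(I_t)$ a simplex with vertex $0$ and $d$-volume at least $(\e_{d-1}/2)^d/d!$. The unit ball of $W$ has volume at most $2^d$, so $PS_t$ fills at least the fraction $\omega$ of this ball.

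Averaging over the ball, we find $w\in W$ such that the indices $t_1<\dots<t_r$ with $w\in PS_t$ satisfy
$$\sum_{\alpha=1}^r\ell(I_{t_\alpha})\ge\frac\omega2\,\ell(I).$$
Choose $v_\alpha\in S_{t_\alpha}$ with $Pv_\alpha=w$. Then $\|v_\alpha-v_r\|\le2\e_d$. Put $y_\alpha=p_{j_{t_\alpha}}$ for $\alpha\le r$, and let $y_{r+1}$ be any point of $D_k$. We have $y_{\alpha+1}\in D_{i_{t_\alpha+1}}$, so \eqref{sep} yields
\begin{align*}
\la v_r,y_{r+1}-y_1\ra&\ge\sum_{\alpha=1}^r\la v_\alpha,y_{\alpha+1}-y_\alpha\ra-2\e_d\sum_{\alpha=1}^{r-1}\|y_{\alpha+1}-y_\alpha\|\\
&\ge\Big(\frac{\theta\omega}4-2\e_d\Big)\ell(I)=\theta_d\,\ell(I).
\end{align*}
Therefore $\dist(y_1,D_k)\ge\theta_d\,\ell(I)$, which proves \eqref{thin}. Every block is $m$-thin, so
\begin{equation}\label{haus}
\Delta(I)\ge\theta_m\,\ell(I)\qquad\text{for every block }I .
\end{equation}

\textbf{Step 2.} Translate so that $0$ is the point of $D_N$ nearest to $p_0$, and put $r=\|p_0\|>0$. Since $0\in D_{j+1}$, we have $\|p_{j+1}\|\le(M+1)\|p_j\|$. Let $R=2(M+1)$, and partition the unit ball of $\R^m$ into $Q$ cells of diameter less than $\theta_m/2$. We claim that
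\begin{equation}\label{stay}
\|p_j\|<R^{2^Q+1}r\qquad\text{for all }j .
\end{equation}

Suppose not. For $0\le t\le2^Q+1$, let $k_t$ be the first index with $\|p_{k_t}\|\ge R^tr$. Then $\|p_{k_t}\|\le R^{t+1}r/2$, and so $\ell([k_t,k_{t+1}])\ge R^{t+1}r/2$ for $t\le 2^Q$. The $2^Q+1$ sets
$$X_t=\{p_j/(R^{t+1}r):\ k_t\le j<k_{t+1}\},\qquad0\le t\le2^Q,$$
lie in the unit ball. Two of them, say $X_t$ and $X_{t'}$ with $t<t'$, meet exactly the same cells.

Thus for each $j\in[k_t,k_{t+1})$ there is $j'\ge k_{t'}$ with $\|p_j-R^{t-t'}p_{j'}\|<\theta_mR^{t+1}r/2$. The convex set $D_{k_{t+1}}$ contains $0$ and $p_{j'}$, hence also $R^{t-t'}p_{j'}$. It follows that $\Delta([k_t,k_{t+1}])<\theta_m\,\ell([k_t,k_{t+1}])$, contrary to \eqref{haus}.

This proves \eqref{stay}. Applying \eqref{haus} to $[0,N]$ gives the lemma with $\Gamma=R^{2^Q+1}/\theta_m$.
\end{proof}

We now prove convergence for abstract descent sequences. The values $F(u_k)$ are not required to decrease.

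\begin{theorem}\label{abstract}
Let $F:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $a,b>0$. Suppose that $u_k\in\R^n$, $E_k\in\R$ and $\delta_k\ge0$ satisfy, for all $k\ge0$,
\begin{itemize}
\item[(D$_1$)] $E_{k+1}\le E_k-a\delta_k^2$;
\item[(D$_2$)] $F(u_k)\le E_k\le F(u_k)+b\delta_k^2$;
\item[(D$_3$)] $|\partial F|(u_k)\le b\delta_k$ and $\|u_{k+1}-u_k\|\le b\delta_k$.
\end{itemize}
Suppose also that $u_k\to\ol x$ and $F(u_k)\to F(\ol x)$ along a subsequence. Then $\ol x\in\crit F$. If $F$ has the CKL property at $\ol x$, then $\sum_k\delta_k<+\infty$ and $u_k\to\ol x$.
\end{theorem}

\begin{proof}
We may assume that $\delta_k>0$: replace $\delta_k^2$ by $\delta_k^2+4^{-k}$ and $E_k$ by $E_k+\frac43a\,4^{-k}$, and increase $b$. Multiplying $\delta_k$ by a constant and decreasing $a$, we may also assume that $b=1$.

The value $F(\ol x)$ is at most $E_0$, so it is finite; we normalize it to $0$. The sequence $(E_k)$ decreases and is bounded from below by $0$. Hence $\delta_k\to0$ and $E_k\to0$, and (D$_3$) gives $\ol x\in\crit F$. With $F^+=\max\{F,0\}$ we have
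\begin{equation}\label{plus}
F^+(u_k)\le E_k\le F^+(u_k)+\delta_k^2 .
\end{equation}

Let $U,\eta,\psi,\Phi,m$ and $h_s$ be as in Definition \ref{ckl}. Let $\Lambda$ be a Lipschitz constant of $\Phi$, and let $\mathcal B\subseteq U$ be a closed ball of radius $r>0$ centered at $\ol x$. Put
$$s_j=2^{-j},\qquad e_j=s_j+\frac{2\psi(s_j)}{s_j},\qquad M=3\max\{2\Lambda/a,1\},\qquad\Gamma=\Gamma(m+1,M).$$
By \eqref{dini}, $\sum_je_j<+\infty$.

\textbf{Step 1: cutting the sequence.} For an index $k_*$, let $j_*$ be the largest integer with $\delta_{k_*}\le s_{j_*}$, and put
$$R=\Lambda\|u_{k_*}-\ol x\|+\sum_{j\ge j_*}e_j .$$
Taking $k_*$ far enough along the given subsequence, we arrange that $E_{k_*}<\eta$, $s_{j_*}<\eta$ and
\begin{equation}\label{small}
\|u_{k_*}-\ol x\|+\frac2a(6\Gamma+3)R\le r .
\end{equation}
For $j\ge j_*$, let $k_j$ be the first index $k\ge k_*$ with $\delta_k\le s_j$. Then $k_{j_*}=k_*$, and $k_j\to+\infty$ because all $\delta_k$ are positive. Define
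$$y_j=u_{k_j},\qquad\sigma_j=\frac{E_{k_j}-E_{k_{j+1}}}{s_j}\ge0 .$$
For $k_j\le k<k_{j+1}$ we have $\delta_k>s_j/2$. By (D$_1$) and (D$_3$),
\begin{equation}\label{block}
\|y_{j+1}-y_j\|\le\sum_{k_j\le k<k_{j+1}}\delta_k\le\frac2a\,\sigma_j .
\end{equation}

\textbf{Step 2: nested convex sets.} We claim that, if $y_{j_*},\dots,y_J\in\mathcal B$, then
\begin{equation}\label{claim}
\sum_{j=j_*}^J\sigma_j\le(6\Gamma+3)R .
\end{equation}
Fix $j$ with $j_*\le j\le J$, and let $z\in\{y_{j+1},\dots,y_J,\ol x\}$. Both $y_j$ and $z$ belong to $Z_{s_j}$. By \eqref{plus}, $F^+(z)\le E_{k_{j+1}}$ and $F^+(y_j)\ge E_{k_j}-s_j^2$. Choose $\nu_j$ with $-s_j\nu_j\in\partial h_{s_j}(\Phi(y_j))$; then $\|\nu_j\|\le1$. Convexity of $h_{s_j}$ and \eqref{eckl} give
\begin{equation}\label{cut}
\la\nu_j,\Phi(z)-\Phi(y_j)\ra\ge\frac{F^+(y_j)-F^+(z)-2\psi(s_j)}{s_j}\ge\sigma_j-e_j .
\end{equation}

We absorb the errors $e_j$ in one more coordinate. Let $\tau_j=\sum_{j_*\le i<j}e_i$, and define in $\R^{m+1}$
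$$p_j=(\Phi(y_j),\tau_j),\qquad\ol p=(\Phi(\ol x),\tau_{J+1}),\qquad D_j=\conv\{p_j,\dots,p_J,\ol p\}$$
for $j_*\le j\le J$, together with $D_{J+1}=\{\ol p\}$. By \eqref{c	ut}, every $p\in D_{j+1}$ satisfies $\la(\nu_j,2),p-p_j\ra\ge\sigma_j+e_j$. Therefore
\begin{equation}\label{far}
\sigma_j+e_j\le3\dist(p_j,D_{j+1})\qquad(j_*\le j\le J).
\end{equation}
For $j<J$, \eqref{block} and \eqref{far} give
$$\|p_{j+1}-p_j\|\le\frac{2\Lambda}a\sigma_j+e_j\le M\dist(p_j,D_{j+1}).$$
Since $\ol p\in D_J$ and $\|\ol p-p_{j_*}\|\le R$, Lemma \ref{nested} yields $\sum_{j_*\le j<J}\|p_{j+1}-p_j\|\le\Gamma R$. In particular $\|\ol p-p_J\|\le(\Gamma+1)R$. Summing \eqref{far} now proves \eqref{claim}.

\textbf{Step 3: conclusion.} By \eqref{small}, $y_{j_*}\in\mathcal B$. If $y_{j_*},\dots,y_J\in\mathcal B$, then \eqref{small}, \eqref{block} and \eqref{claim} give $y_{J+1}\in\mathcal B$. So \eqref{claim} holds for all $J$, and \eqref{block} shows that $\sum_k\delta_k<+\infty$. By (D$_3$), the sequence $(u_k)$ converges, and its limit is $\ol x$.
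\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume that $F=f+g$ is bounded from below and that $\gamma,\lambda$ satisfy $(\rho)$. Let $x$ be the solution of \eqref{sys}, and suppose that $x$ has a limit point $\ol x$ at which $F$ has the CKL property. Then:
\begin{itemize}
\item[(a)] $\dot x\in L^1([0,+\infty),\R^n)$;
\item[(b)] $\ddot x\in L^1([0,+\infty),\R^n)$;
\item[(c)] $\lim_{t\to+\infty}x(t)=\ol x\in\crit F$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $u_k=u(k)$, $E_k=E(k)$ and $\delta_k=q(k)$. By Lemma \ref{basic}(a), $e^{-L}\delta_k\le q(t)\le e^L\delta_k$ on $[k,k+1]$. Parts (b) and (c) of that lemma then give (D$_1$)--(D$_3$), with constants $ae^{-2L}$ and $be^L$.

Let $t_i\to+\infty$ with $x(t_i)\to\ol x$, and put $k_i=\lfloor t_i\rfloor$. Since $q\to0$, both $x(k_i)$ and $u_{k_i}$ tend to $\ol x$. By Lemma \ref{basic}(d), $F(u_{k_i})\to F(\ol x)$. Theorem \ref{abstract} now gives
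$$\int_0^{+\infty}q(t)\,dt\le e^L\sum_k\delta_k<+\infty.$$
This proves (a) and (b), and (c) follows from (a).
\end{proof}

\begin{corollary}
Assume that $F=f+g$ is bounded from below and that $(\rho)$ holds. The conclusions of Theorem \ref{main} hold if $x$ has a limit point $\ol x$ satisfying one of the following conditions.
\begin{itemize}
\item[(a)] $F$ has the KL property at $\ol x$.
\item[(b)] Near $\ol x$ one has $F=G_1\circ c_1+G_2\circ c_2$, where $(c_1,c_2)$ is regular at $\ol x$, $G_1$ is proper, convex and lower semicontinuous, and $G_2$ is real analytic or continuous and semialgebraic. Either summand may be absent.
\item[(c)] Inequality \eqref{curv} holds near $\ol x$ for some $K\ge0$.
\item[(d)] Near $\ol x$ the function $F$ is $C^2$ and, for some $\mu,K>0$, its Hessian has no eigenvalue in $(-\mu,-K\|\nabla F\|)$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma \ref{basic}(d), $\ol x\in\crit F$. Apply Propositions \ref{calc} and \ref{gap}.
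\end{proof}

\begin{remark}
The convergence theorem of \cite{BCL} assumes that $x$ is bounded and that
$$H(u,v,w)=F(u)+\frac1{2\lambda}\|u-v\|^2-\frac C{2\lambda}\|w\|^2$$
is a KL function. We have $H(y,y,0)=F(y)$ and $\partial H(y,y,0)=\partial F(y)\times\{(0,0)\}$, so $F$ is then KL as well. That theorem is therefore contained in case (a).
\end{remark}

\begin{remark}
Theorem \ref{abstract} applies to the descent sequences of \cite{ABS}. These satisfy, with $d_k=\|x_k-x_{k-1}\|$,
$$F(x_{k+1})+ad_{k+1}^2\le F(x_k),\qquad|\partial F|(x_k)\le bd_k,$$
together with the subsequence condition of the theorem. It suffices to take $u_k=x_k$, $E_k=F(x_k)+\frac a2d_k^2$ and $\delta_k^2=d_k^2+d_{k+1}^2$.
\end{remark}

\begin{corollary}
Let $f$ be proper and lower semicontinuous, not necessarily convex, and let $\nabla g$ be $\beta$-Lipschitz. Assume that $F=f+g$ is bounded from below, and that $\lambda>0$ and $\alpha\ge0$ satisfy $\lambda\beta+2\alpha<1$. Then every limit point of a sequence satisfying \eqref{alg} is critical. If $F$ has the CKL property at one such point, then $\sum_k\|x_{k+1}-x_k\|<+\infty$, and the sequence converges to it.
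\end{corollary}

\begin{proof}
Let $d_k=\|x_k-x_{k-1}\|$ and $k\ge2$. Compare $x_{k+1}$ with $x_k$ in the proximal subproblem and use the descent lemma for $g$. This gives
$$F(x_{k+1})\le F(x_k)-\frac{1-\lambda\beta-\alpha}{2\lambda}d_{k+1}^2+\frac\alpha{2\lambda}d_k^2 .$$
The optimality condition gives $|\partial F|(x_k)\le(\beta+\frac1\lambda)d_k+\frac\alpha\lambda d_{k-1}$. Hence (D$_1$)--(D$_3$) hold for $u_k=x_k$ with
$$a=\frac{1-\lambda\beta-2\alpha}{6\lambda},\quad E_k=F(x_k)+\Big(\frac\alpha{2\lambda}+2a\Big)d_k^2+ad_{k-1}^2,\quad\delta_k^2=d_{k-1}^2+d_k^2+d_{k+1}^2 .$$
Since $F$ is bounded from below, $d_k\to0$. If $x_{k_i}\to\ol x$, comparison with $\ol x$ in the subproblem gives $\limsup_if(x_{k_i})\le f(\ol x)$. So $F(x_{k_i})\to F(\ol x)$, and Theorem \ref{abstract} applies.
\end{proof}

The following example is a variant of the classical spiral potential, see \cite{AMA}. It shows that the interval in Proposition \ref{gap} cannot be replaced by $(-\mu,-K\|\nabla F\|^\sigma)$ with $\sigma<1$. It also shows that $\psi(s)=O(s)$ is not enough in Definition \ref{ckl}.

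\begin{example}\label{sharp}
Let $n=2$ and $f=0$. In polar coordinates $(r,\vartheta)$, put $w=1/(r-1)$ and $\phi=\vartheta-w$. Define
$$g=0\ \text{ for }r\le1,\qquad g=e^{-w+2\sin\phi}\ \text{ for }1<r\le2,$$
and extend $g$ to a nonnegative $C^\infty$ function with compact support. For $1<r\le2$,
\begin{equation}\label{grad}
\|\nabla g\|^2=g^2\Big(w^4(1+2\cos\phi)^2+\frac{4\cos^2\phi}{r^2}\Big)\ge\frac{g^2}5,
\end{equation}
and $\|\nabla^2g\|=O(w^4g)$. Hence on the disk $r\le2$ we have $g\le\sqrt5\|\nabla g\|$, and $\|\nabla^2g\|\le K_\sigma\|\nabla g\|^\sigma$ for every $\sigma\in(0,1)$. Nevertheless, for all $\gamma,\lambda$ satisfying $(\rho)$, some bounded solution of \eqref{sys} has the whole unit circle as its set of limit points.

To see this, note that $e^\vartheta g=e^{G(\phi)}$ with $G(\phi)=\phi+2\sin\phi$. Let $J$ be the component of $\{G\le\pi\}$ that contains $4\pi/3$. It is a compact interval. Its only critical point is $4\pi/3$, and $G(4\pi/3)<2.5$.

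Start with $v_0=0$ at the point with $w=w_0$ and $\vartheta=w_0+4\pi/3$, where $w_0$ is large. From now on $w,\vartheta,\phi$ are the coordinates of $u(t)$, with $\vartheta$ chosen continuously, on the maximal interval $[0,T)$ where $1<\|u(t)\|<2$. Put $N=e^\vartheta E$, so that $N\ge e^{G(\phi)}$.

We have $\|u(0)-x(0)\|=q(0)=O(w_0^2e^{-w_0})$. Thus, as $w_0\to+\infty$,
$$E(0)\to0,\qquad\phi(0)\to4\pi/3,\qquad N(0)\to e^{G(4\pi/3)}<e^3.$$
Since $e^{-w-2}\le g(u)\le E(0)$, the coordinate $w$ is as large as we wish throughout $[0,T)$. Lemma \ref{basic} gives $|\dot\vartheta|\le bq$ and
$$\dot N\le e^\vartheta q\,(bE-aq)\quad\text{almost everywhere.}$$

Suppose that at some time $\phi\in J$, $N\ge e^3$ and $aq<bE$. Then $E\le g(u)+b^3E^2/a^2$, so $g(u)\ge e^{-1/10}E$ and $G(\phi)\ge2.9$. Consequently $|1+2\cos\phi|\ge\kappa$ for an absolute constant $\kappa>0$. By \eqref{grad},
$$\kappa w^2g(u)\le\|\nabla g(u)\|\le bq\le2b^2g(u)/a,$$
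which is impossible for large $w$. Thus $\dot N\le0$ almost everywhere on the set where $\phi\in J$ and $N\ge e^3$. Since $\phi$ cannot leave $J$ while $N<e^\pi$, it follows that $N\le e^3$ and $\phi\in J$ on $[0,T)$.

On bounded time intervals $\vartheta$ is bounded, hence so is $w=\vartheta-\phi$. Therefore $T=+\infty$. Now $q\to0$ and \eqref{grad} give $g(u)\to0$, so $w\to+\infty$ and $\vartheta\to+\infty$. Thus $u(t)$, and with it $x(t)$, accumulates at every point of the unit circle.
\end{example}

\section{Convergence rates}\label{s5}

The rates in \cite{BCL} are expressed through a \L{}ojasiewicz exponent, which need not exist in our setting. The CKL property alone gives the following estimates.

\begin{theorem}\label{rate}
Under the assumptions of Theorem \ref{main}, as $t\to+\infty$:
\begin{itemize}
\item[(a)] $F(\ddot x(t)+\gamma\dot x(t)+x(t))-F(\ol x)=o(1/t)$;
\item[(b)] $\int_t^{+\infty}(\|\dot x(t')\|^2+\|\ddot x(t')\|^2)\,dt'=o(1/t)$;
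\item[(c)] $\|\dot x(t)\|+\|\ddot x(t)\|=o(1/\sqrt t)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $q$ vanishes somewhere, then it vanishes identically by Lemma \ref{basic}(a), and there is nothing to prove. Otherwise $\mathcal E(t):=E(t)-F(\ol x)$ is positive and decreases to $0$.

For large $t$ and $s=bq(t)$, both $u(t)$ and $\ol x$ belong to $Z_s$. Let $\Lambda$ be a Lipschitz constant of $\Phi$. Since $h_s$ is $s$-Lipschitz, \eqref{eckl} and Lemma \ref{basic}(c) give
$$\mathcal E(t)\le\Lambda s\|u(t)-\ol x\|+2\psi(s)+bq(t)^2 .$$
By Theorem \ref{main} and \eqref{dini}, the right-hand side is $o(q(t))$. Almost everywhere we have
$$\frac d{dt}\frac1{\mathcal E(t)}\ge a\,\frac{q(t)^2}{\mathcal E(t)^2},$$
and this lower bound tends to $+\infty$. Hence $\mathcal E(t)=o(1/t)$.

Statement (b) follows from $a\int_t^{+\infty}q^2\le\mathcal E(t)$. Statement (c) follows from (b) and $q(t)^2\le e^{2L}\int_t^{t+1}q^2$. Finally, $|F(u(t))-F(\ol x)|\le\mathcal E(t)+bq(t)^2$, which gives (a).
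\end{proof}

\end{document}
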